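# The Sharp Benefit of Label-Invariant Data Augmentation at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation reuses noisy labels, so it can add variance as well as information. For over-parametrized ridge regression, Wu, Zhang, Valiant and Ré (2020) showed that one label-invariant sample lowers the estimation error at rate $1/n$, provided the noise is small compared with the new signal. In this work, we remove that condition and find the best possible constant. First, for any design and any number of transformed points, we construct augmented samples whose guaranteed gain has no noise term. Second, we characterize all nonnegative quadratic gains that an estimator can guarantee under arbitrary mean-zero noise. Each of them is attained by rotating the training data. Finally, we show that our constant cannot be improved in general, even for Gaussian noise of known variance.

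## 1. Introduction

Data augmentation builds new training samples by transforming the existing ones. A transformation such as a flip leaves the true label unchanged, so the observed label can be copied to the transformed point. The noise in that label is copied with it. In this work, we ask how much of the benefit of a transformation can be obtained at no cost in variance.

We use the model of Wu et al. (2020). The training data is $X\in\mathbb R^{n\times p}$ with labels $Y=X\beta+\varepsilon$. The learner fits ridge regression with parameter $\lambda$, and the error is the expected squared distance to $\beta$. Let $Fx$ be a label-invariant transform of a training point $x$. Let $z$ be the part of $Fx$ orthogonal to the training data, and let $s$ be the smallest nonzero singular value of $X$.

The main theorem of Wu et al. (their Section 3.1) says that appending $z$ with an inferred label lowers the error by $(2+o(1))\langle z,\beta\rangle^2/(\lambda n)$, provided that $\|z\|^2=o(n)$ and

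$$
\frac{\langle z,\beta\rangle^2}{\|z\|^2}\ \ge\ \Big(1+\frac{\|Fx-z\|^2}{s^2}\Big)\frac{\sigma^2\log n}{\lambda n}. \tag{1}
$$

Condition (1) involves the unknown $\beta$, and without it the appended sample can increase the error. It is also restrictive in high dimension. If its left side has order $1/p$, as for a typical unit vector $\beta$, it forces $\sigma^2\lesssim \lambda n/(p\log n)$.

A standard method that needs no such condition is to project the fitted model onto the invariant models (Elesedy & Zaidi, 2021; Elesedy, 2021). However, when the rows of $X$ are orthogonal and of a fixed length, projection gains only $O(1/n^2)$ from one transformed point.

Our first result is that *the rate $1/n$ needs no condition on the noise*. From each transformed point we build at most two samples, which are linear combinations of the original and transformed data. For one point, with $d=Fx-x$, bounded data and fixed $\lambda$, appending them lowers the error by at least

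$$
(2-o(1))\,\frac{s^2}{\|z\|(\|z\|+\|d\|)}\cdot\frac{\langle z,\beta\rangle^2}{\lambda n}. \tag{2}
$$

This holds for every $\sigma$ and every $\beta$ for which $F$ is label-invariant. The full statement, Theorem 3.1, is non-asymptotic and covers any number of transformed points. Another choice of its weights recovers the lower bound of Wu et al. to leading order.

Our second result is that *rotating the data attains every noise-independent guarantee*. For each design, we find exactly which nonnegative quadratic forms in $\beta$ can be guaranteed as a gain over ridge regression under all mean-zero noise. Nonlinear estimators are allowed, but ridge regression on an orthogonal transform of the data is always enough (Theorem 3.2).

Finally, *the constant in (2) is optimal*. When the rows of $X$ are orthogonal and of equal length, no estimator has a larger constant, even under Gaussian noise of known variance (Theorem 3.4). Table 1 summarizes the comparison.

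| Method | Signal term of the gain | Can it hurt? |
|---|---|---|
| Appending $z$ (Wu et al.) | $\dfrac{2\langle z,\beta\rangle^2}{\lambda n}$ | Yes |
| Projecting onto invariant models | $\dfrac{s^4}{\Vert d\Vert^2}\cdot\dfrac{\langle z,\beta\rangle^2}{\lambda^2n^2}$ | No |
| This work | $\dfrac{s^2}{\Vert z\Vert(\Vert z\Vert+\Vert d\Vert)}\cdot\dfrac{2\langle z,\beta\rangle^2}{\lambda n}$ | No |

*Table 1. Leading terms for one transformed point when $XX^\top=s^2\mathrm{Id}$, with $s$, $\lambda$ and $\Vert d\Vert$ fixed and $n$ large.*

**Notations.** We write $\|X\|$ for the operator norm and $X^\dagger$ for the pseudoinverse. $P_X$ is the orthogonal projection onto the row span of $X$, and $P_X^\perp=\mathrm{Id}-P_X$. We call any orthogonal matrix a rotation.

## 2. Preliminaries

The design $X\ne0$ is fixed. Unless stated otherwise, the entries of $\varepsilon$ are i.i.d. with mean zero and variance $\sigma^2$. For $\lambda>0$, put $\mu=n\lambda$ and $A=X^\top X$. The ridge estimator and its error are

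$$
\hat\beta=(A+\mu\,\mathrm{Id})^{-1}X^\top Y,\qquad e(\hat\beta)=\mathbb E\|\hat\beta-\beta\|^2 .
$$

We also put

$$
G=(A+\mu\,\mathrm{Id})^{-1}A,\qquad g=\frac{s^2}{s^2+\mu}.
$$

Thus $\mathbb E\hat\beta=G\beta$, and $g$ is the smallest nonzero eigenvalue of $G$. An *estimator* $f$ is any measurable function of $Y$, which may also depend on $X$ and the transformed points. Its *gain* is $e(\hat\beta)-e(f)$.

We keep the penalty equal to $\mu$ when samples are appended. Wu et al. do the same in their mixup theorem, but use $(n+1)\lambda$ in their theorem on label-invariant transformations. We read that theorem with the penalty fixed. Otherwise the case $F=\mathrm{Id}$, $\sigma=0$, $X\beta\neq0$ has a negative gain, while the stated lower bound is zero.

**Definition 2.1 (Label-invariance).** A transformed point $Fx$ is label-invariant for $\beta$ if $\langle Fx,\beta\rangle=\langle x,\beta\rangle$. Given a collection of transformed training points, let $D$ be the span of the differences $Fx-x$. The set of models for which all of them are label-invariant is $V=D^\perp$.

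Different points may use different transformations, including compositions.

**Definition 2.2 (Derived samples).** A derived sample is a linear combination, with coefficients not depending on $Y$, of the training pairs $(x_i,y_i)$ and the given transformed pairs $(Fx_i,y_i)$. Equivalently, it has the form

$$
(X^\top a+d,\ a^\top Y),\qquad a\in\mathbb R^n,\ d\in D .
$$

A derived sample $(u,\ell)$ has an unbiased label: $\mathbb E\ell=\langle u,\beta\rangle$ for all $\beta\in V$. Mixup samples and the projected sample of Wu et al. are examples.

*New information.* Diagonalizing the form $d\mapsto\|P_X^\perp d\|^2$ on $D$ gives an orthogonal basis of $D$ whose images under $P_X^\perp$ are also orthogonal. Let $d_1,\dots,d_k$ be the basis vectors with nonzero image, and let $z_j=P_X^\perp d_j$. We define

$$
N(\beta)=\sum_{j=1}^k\frac{2\langle z_j,\beta\rangle^2}{\|z_j\|(\|z_j\|+\|d_j\|)}. \tag{3}
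$$

Rescaling the $d_j$ does not change $N$. For one transformed point outside the row span, we take $d_1=Fx-x$ and $z_1=P_X^\perp Fx$.

## 3. Analyzing the Benefit of Transformations at Every Noise Level

The error of an estimator is its squared bias plus its variance. A label-invariant transformation can act on both.

*Adding new information.* Ridge regression outputs zero along $z_j$. Invariance lets us estimate $\langle z_j,\beta\rangle$, which lowers the bias and raises the variance.

*Removing a useless component.* The component of $\hat\beta$ in $D$ is pure error, and removing it lowers the variance.

We use the variance saved by the second effect to pay for the first.

### 3.1. Appending Derived Samples

**Example.** Take one training point $x=(1,0)$ with label $y$, and let $F$ swap the two coordinates. Then $\beta=(b,b)$ and $\hat\beta=(gy,0)$.

- Appending $(Fx,y)$ gives $(gy,gy)$. Its gain is $(2g-g^2)b^2-g^2\sigma^2$, which can be negative.
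- Projecting onto $V$ gives $(gy,gy)/2$. Its gain is $g^2(b^2+\sigma^2)/2$, which is quadratic in $g$.
- The estimator $(gy,gy)/\sqrt2$ has the same variance as $\hat\beta$. Its gain is $2(\sqrt2-1)gb^2=gN(\beta)$, which is linear in $g$ and free of $\sigma$.

Our main theorem extends the third option to every design.

**Theorem 3.1.** *Let*

$$
\kappa=2+\Big(\frac{\|X\|^2}{\mu}\Big)^{1/3},\qquad t_j^*=\frac{s^2}{\mu+\kappa s^2}\cdot\frac1{\|z_j\|(\|z_j\|+\|d_j\|)} .
$$

*For any weights $0\le t_j\le 1/(\kappa\|z_j\|^2)$, there are $2k$ explicit derived samples, constructed without knowledge of $\beta$ or $\sigma$, with the following property. For every $\beta\in V$ and every $\sigma\ge0$, the ridge estimator $\hat\beta^{\rm aug}$ on the augmented data satisfies*

$$
e(\hat\beta)-e(\hat\beta^{\rm aug})\ \ge\ \sum_{j=1}^k\frac{2t_j\langle z_j,\beta\rangle^2}{1+\kappa t_j\|z_j\|^2}\ -\ \sigma^2\!\!\sum_{j:\,t_j>t_j^*}\!\! t_j^2\|z_j\|^2\|(X^\dagger)^\top d_j\|^2. \tag{4}
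$$

*The weights $t_j=t_j^*$ are allowed, and they give*

$$
e(\hat\beta)-e(\hat\beta^{\rm aug})\ \ge\ \frac{s^2}{n\lambda+\frac32\kappa s^2}\,N(\beta). \tag{5}
$$

Suppose that $X$ has full row rank and that its rows have norm at most $\gamma$. Then $s\le\gamma$ and $\kappa\le2+(\gamma^2/\lambda)^{1/3}$. For fixed $\gamma$ and $\lambda$, the right side of (5) is therefore $(1-O(1/n))\,gN(\beta)$. This gives (2).

The proof finds derived samples whose labels are a fixed negative multiple of their ridge predictions. Shrinking these predictions lowers both the bias and the variance, and the saving pays for a second group of samples that carries the $z_j$. The details are in Appendix A.1.

**Connection to the theorem of Wu et al.** Take $k=1$ and $t_1=1/(n\lambda)$, which is allowed when $\kappa\|z\|^2\le n\lambda$. Since $\|(X^\dagger)^\top d\|\le1+\|P_XFx\|/s$, inequality (4) bounds the gain below by

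$$
\frac{2\langle z,\beta\rangle^2}{n\lambda+\kappa\|z\|^2}-\Big(2+\frac{2\|P_XFx\|^2}{s^2}\Big)\frac{\sigma^2\|z\|^2}{n^2\lambda^2}.
$$

Both terms agree with their lower bound to leading order. Theorem 3.1 deletes the second term whenever

$$
\|z\|(\|z\|+\|d\|)\le \frac{s^2}{1+\kappa s^2/(n\lambda)}.
$$

In this range, (5) is at least their gain to leading order, and it is larger by an unbounded factor as $\|d\|/s\to0$. Theorem 3.4 shows that the threshold $s^2$ cannot be raised in general.

### 3.2. Rotating the Training Data

In the example, the third estimator is a rotation of $\hat\beta$. In general, ridge regression on the rotated data $\{(Ox_i,y_i)\}_{i=1}^n$ returns $O\hat\beta$, which has the same variance as $\hat\beta$. An oracle who knew $\beta$ would rotate $G\beta$ into the direction of $\beta$ and gain

$$
\Psi(\beta)=2\big(\|\beta\|\,\|G\beta\|-\langle\beta,G\beta\rangle\big).
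$$

We show that one rotation, chosen without $\beta$, attains any given nonnegative quadratic lower bound on $\Psi$. No estimator can guarantee more. In this subsection, *arbitrary noise* means any mean-zero random vector $\varepsilon$ with finite second moment. Its entries may be correlated.

**Theorem 3.2.** *Let $\Gamma$ be a positive semidefinite quadratic form on $V$. The following are equivalent.*

*(a) Some estimator has gain at least $\Gamma(\beta)$ for all $\beta\in V$ under arbitrary noise.*

*(b) $\Gamma(\beta)\le\Psi(\beta)$ for all $\beta\in V$.*

*(c) For some rotation $O$ not depending on $Y$, the estimator $O\hat\beta$ has gain at least $\Gamma(\beta)$ for all $\beta\in V$ under arbitrary noise.*

**Corollary 3.3.** *There is a rotation $O$ such that, for all $\beta\in V$ and under arbitrary noise,*

$$
e(\hat\beta)-e(O\hat\beta)\ \ge\ \frac{s^2}{n\lambda+s^2}\,N(\beta). \tag{6}
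$$

The proofs are in Appendices A.2 and A.3. They also apply to the minimum norm estimator $X^\dagger Y$, with $G=P_X$, $\lambda=0$ and $g=1$. We record two consequences of the necessity of (b).

*The dependence on $s$ is needed.* Take one transformed point with $z\neq0$. Suppose $\langle d,r\rangle\ne0$, where $r$ is a unit right singular vector of $X$ for $s$. The vector $\beta=r-\langle d,r\rangle z/\|z\|^2$ lies in $V$, and

$$
\Psi(\beta)=2g(\|\beta\|-1)\le g(\|\beta\|^2-1)=g\langle z,\beta\rangle^2/\|z\|^2 .
$$

So on every such design, the best coefficient of $\langle z,\beta\rangle^2$ under arbitrary noise lies between $2g/(\|z\|(\|z\|+\|d\|))$ and $g/\|z\|^2$.

*Mixing alone guarantees nothing.* If $D=\{0\}$, then $V=\mathbb R^p$. The function $\Psi$ vanishes on an eigenbasis of $G$, so (b) forces $\Gamma=0$.

### 3.3. Optimality under Gaussian Noise

The necessity of (b) uses correlated noise. The constant in (6) is also optimal for i.i.d. noise.

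**Theorem 3.4.** *Suppose that all nonzero singular values of $X$ equal $s$, that $k=\dim D$, and that $N$ is not identically zero on $V$. Fix $\sigma>0$ and let $\varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$. If an estimator, which may depend on $\sigma$, has gain at least $C\,N(\beta)$ for all $\beta\in V$, then*

$$
C\le \frac{s^2}{n\lambda+s^2}.
$$

The proof is in Appendix A.4. On these designs, (6) is exactly optimal. For bounded $s$ and fixed $\lambda$, the appended samples of Theorem 3.1 are optimal up to a factor $1-O(1/n)$.

For comparison, with one transformed point on such a design, projecting $\hat\beta$ onto $V$ gains exactly

$$
\frac{\mathbb E\langle d,\hat\beta\rangle^2}{\|d\|^2}=\frac{g^2}{\|d\|^2}\Big(\langle z,\beta\rangle^2+\frac{\sigma^2\|P_Xd\|^2}{s^2}\Big).
$$

Since $N(\beta)\ge\langle z,\beta\rangle^2/\|d\|^2$, our guarantee (6) exceeds the signal term here by a factor of at least $1/g=1+n\lambda/s^2$. Projection also lowers the variance, so it can still do better on an instance with large $\sigma$.

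## 4. Related Work

**Augmentation in linear models.** The closest work is Wu et al. (2020). The model, the vector $z$ and its inferred label come from there. They treat several points by repeating the one-point theorem, with a signal-to-noise condition at each step. Raghunathan et al. (2020) show that augmentation can raise the prediction error of the minimum norm estimator, and that robust self-training prevents this when the labels are noiseless. Yang et al. (2023) prove that enforcing consistency does at least as well as training on the augmented samples, for unregularized least squares with a full-rank augmented design. Lin et al. (2024) and Morisset et al. (2026) analyze the risk of a given augmentation scheme under random designs. We instead optimize over the ways of using the transformed points on a fixed design.

**Invariant estimation.** Chen et al. (2020) explain augmentation by a group as variance reduction through averaging. Elesedy & Zaidi (2021) and Elesedy (2021) view averaging as an orthogonal projection and prove a strict benefit for linear and kernel regression with an invariant input distribution. The projection in Table 1 is the fixed-design form of their method. Tahmasebi et al. (2026) study how many group elements are needed to match full augmentation.

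**Techniques.** Improving a linear estimator through a polar decomposition goes back to Cohen (1966), who keeps the bias fixed and lowers the variance. Lemma A.3 uses the solution of the Procrustes problem (Schönemann, 1966) and a simultaneous diagonalization of the kind used by Fuchs & Caves (1995) for quantum fidelity. The map in Appendix A.4 is the direct rotation of Davis & Kahan (1970). Proving optimality by exhibiting a prior is classical (Lehmann & Casella, 1998).

## 5. Conclusions and Future Work

We showed that label-invariant transformations improve ridge regression at rate $1/n$ at every noise level, and we found the optimal constant. Three questions remain.

First, our appended samples can have large norm, which amounts to giving them large weight. We have not determined the best gain from a fixed number of samples of bounded norm.

Second, Theorem 3.2 is exact for every design under arbitrary noise. For i.i.d. noise we prove optimality only when the nonzero singular values are equal, and other designs may allow more.

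Third, our transformed points are chosen independently of the labels. The uncertainty-based sampling of Wu et al. looks at the labels, and our guarantees do not cover it.

---

**Organization of the Appendix.** Appendix A.1 constructs the appended samples and proves Theorem 3.1. Appendices A.2 and A.3 treat rotations. Appendix A.4 proves optimality under Gaussian noise.

## A. Supplementary Materials for Section 3

**Notations.** Our statements are unchanged if $d_j$ is multiplied by $\alpha>0$ and $t_j$ is divided by $\alpha^2$. We therefore assume $\|d_j\|=1$ and write $c_j=\|z_j\|\in(0,1]$. Note that $\langle z_i,d_j\rangle=\langle z_i,z_j\rangle$, which equals $c_j^2$ if $i=j$ and zero otherwise. A bar denotes expectation.

### A.1. Proof of Theorem 3.1

The first lemma converts a desired change of the estimator into samples to append.

**Lemma A.1.** *Suppose that the columns of $U\in\mathbb R^{p\times m}$, labeled by the entries of $\ell\in\mathbb R^m$, are derived samples. Suppose also that*

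$$
J=\mathrm{Id}-U^\top(\mathrm{Id}+A/\mu)U
$$

*is positive definite. Set*

$$
Z=\mu^{-1/2}(A+\mu\,\mathrm{Id})UJ^{-1/2},\qquad y'=\mu^{-1/2}J^{-1/2}(U^\top X^\top Y+\mu\ell).
$$

*Then the columns of $Z$, labeled by $y'$, are derived samples. Appending them gives $\hat\beta^{\rm aug}=\hat\beta+U\ell$.*

*Proof.* For each column $u$ of $U$, the pair $(Au,\,u^\top X^\top Y)$ is derived, with $a=Xu$ and $d=0$. Linear combinations of derived samples are derived, which proves the first claim.

The augmented ridge estimator is the unique solution $w$ of

$$
(A+\mu\,\mathrm{Id})(w-\hat\beta)=Z(y'-Z^\top w).
$$

For $w=\hat\beta+U\ell$ we have

$$
Z^\top w=\mu^{-1/2}J^{-1/2}\big(U^\top X^\top Y+\mu(\mathrm{Id}-J)\ell\big).
$$

Hence $y'-Z^\top w=\mu^{1/2}J^{1/2}\ell$, and both sides of the equation equal $(A+\mu\,\mathrm{Id})U\ell$. ∎

We now choose $U$ and $\ell$. Let $\rho=\kappa-1>1$ and

$$
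M=(A+\mu\,\mathrm{Id})(\kappa A+\mu\,\mathrm{Id})^{-1}=\mathrm{Id}-\rho A(\kappa A+\mu\,\mathrm{Id})^{-1}.
$$

The matrix $M$ is symmetric, with $\|M\|\le1$ and $Mz_j=z_j$. Define

$$
u_j=Md_j,\qquad v_j=M(z_j-c_j^2d_j)=z_j-c_j^2u_j,
$$

$$
\eta_j=d_j^\top(\kappa A+\mu\,\mathrm{Id})^{-1}X^\top Y,\qquad \xi_j=d_j^\top X^\dagger Y,\qquad \psi_j=\xi_j-\rho c_j^2\eta_j .
$$

The pair $(u_j,-\rho\eta_j)$ is derived, with $d=d_j$ and $a=-\rho X(\kappa A+\mu\,\mathrm{Id})^{-1}d_j$. The pair $(z_j,-\xi_j)$ is derived, with $d=d_j$ and $a=-(X^\dagger)^\top d_j$. Hence $(v_j,-\psi_j)$ is derived as well.

Derived labels are unbiased, and $\hat\beta$ is orthogonal to $z_j$. So for $\beta\in V$ we have $\langle z_j,\beta\rangle=-\bar\xi_j$ and

$$
\langle u_j,\hat\beta\rangle=\eta_j,\quad \langle u_j,\beta\rangle=-\rho\bar\eta_j,\quad \langle v_j,\hat\beta\rangle=-c_j^2\eta_j,\quad \langle v_j,\beta\rangle=-\bar\psi_j . \tag{7}
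$$

The $2k$ vectors $d_j$ and $z_j-c_j^2d_j$ are pairwise orthogonal, with

$$
\|d_j\|^2=1,\qquad \|z_j-c_j^2d_j\|^2=c_j^2(1-c_j^2). \tag{8}
$$

**Lemma A.2.** *In the setting of Theorem 3.1, one can append $2k$ derived samples so that $\hat\beta^{\rm aug}=\hat\beta-\Delta$, where*

$$
\Delta=\sum_{j=1}^k(\eta_ju_j+t_j\psi_jv_j).
$$

*Proof.* Let $U$ have the columns $u_j/\sqrt\rho$ and $\sqrt{t_j}\,v_j$, with labels $-\sqrt\rho\,\eta_j$ and $-\sqrt{t_j}\,\psi_j$. Then $U\ell=-\Delta$. By Lemma A.1, it remains to check that $J$ is positive definite.

By (8), we have $U=MU_0$, where $U_0$ has orthogonal columns of squared norms $1/\rho$ and $t_jc_j^2(1-c_j^2)\le1/\kappa$. Thus $\|U_0\|^2\le1/\rho$.

Put $\delta=\|X\|^2/\mu$. Each eigenvalue of $M(\mathrm{Id}+A/\mu)M$ has the form $(1+x)^3/(1+\kappa x)^2$ with $x\in[0,\delta]$. Since $\rho=1+\delta^{1/3}$ and $\kappa=2+\delta^{1/3}$,

$$
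\rho(1+\kappa x)^2=\rho+2\rho\kappa x+\rho\kappa^2x^2>1+3x+(3+\delta)x^2\ge(1+x)^3 .
$$

All these eigenvalues are therefore less than $\rho$. It follows that $\|U^\top(\mathrm{Id}+A/\mu)U\|<1$. ∎

*Proof of Theorem 3.1.* By (8) and $\|M\|\le1$,

$$
\|\Delta\|^2\le\sum_j\big(\eta_j^2+c_j^2(1-c_j^2)t_j^2\psi_j^2\big).
$$

Combining this with (7) gives

$$
\|\hat\beta-\beta\|^2-\|\hat\beta^{\rm aug}-\beta\|^2=2\langle\Delta,\hat\beta-\beta\rangle-\|\Delta\|^2\ \ge\ \sum_jQ_j .
$$

Here, with the index $j$ dropped,

$$
\begin{aligned}
Q&=2\eta(\eta+\rho\bar\eta)+2t\psi(\bar\psi-c^2\eta)-\eta^2-c^2(1-c^2)t^2\psi^2\\
&=q(\eta,\psi)+2\rho\eta\bar\eta+2t\psi\bar\psi,
\end{aligned}
$$

where $q(\eta,\psi)=(\eta-c^2t\psi)^2-c^2t^2\psi^2$. Since $q$ is a quadratic form, $\mathbb EQ=Q_{\rm bias}+Q_{\rm var}$ with

$$
Q_{\rm bias}=q(\bar\eta,\bar\psi)+2\rho\bar\eta^2+2t\bar\psi^2,\qquad Q_{\rm var}=\mathbb E\,q(\eta-\bar\eta,\psi-\bar\psi).
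$$

*The bias part.* Dropping the first square in $q$ gives

$$
Q_{\rm bias}\ge2\rho\bar\eta^2+t(2-c^2t)\bar\psi^2\ge0,
$$

because $c^2t\le1$. For $t>0$, the Cauchy–Schwarz inequality yields

$$
\langle z,\beta\rangle^2=(\rho c^2\bar\eta+\bar\psi)^2\le Q_{\rm bias}\Big(\frac{\rho c^4}2+\frac1{t(2-c^2t)}\Big).
$$

The last factor satisfies

$$
\frac{\rho c^4}2+\frac1{t(2-c^2t)}=\frac{\rho c^4}2+\frac1{2t}+\frac{c^2}{2(2-c^2t)}\le\frac{1+\kappa tc^2}{2t}.
$$

Therefore, for every allowed $t\ge0$,

$$
Q_{\rm bias}\ge\frac{2t\langle z,\beta\rangle^2}{1+\kappa tc^2}. \tag{9}
$$

*The variance part.* Let $X=\sum_is_il_ir_i^\top$ be a singular value decomposition with all $s_i>0$. Put

$$
\omega_i=\frac{\langle d,r_i\rangle}{s_i},\qquad h_i=\frac{s_i^2}{\mu+\kappa s_i^2},\qquad \phi_i=1-\rho c^2h_i,\qquad h=\frac{s^2}{\mu+\kappa s^2}.
$$

Then $h\le h_i<1/\kappa$ and $0<\phi_i\le1$. Also $\sum_i\omega_i^2=\|(X^\dagger)^\top d\|^2$. From the definitions,

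$$
\eta-\bar\eta=\sum_i\omega_ih_i\langle l_i,\varepsilon\rangle,\qquad \psi-\bar\psi=\sum_i\omega_i\phi_i\langle l_i,\varepsilon\rangle .
$$

The variables $\langle l_i,\varepsilon\rangle$ are uncorrelated with variance $\sigma^2$. Hence

$$
Q_{\rm var}=\sigma^2\sum_i\omega_i^2\Big[(h_i-c^2t\phi_i)^2-c^2t^2\phi_i^2\Big]\ \ge\ -\sigma^2c^2t^2\|(X^\dagger)^\top d\|^2 . \tag{10}
$$

Suppose now that $t\le t^*=h/(c(1+c))$. Then $h_i\ge c(1+c)t\phi_i$, so $h_i-c^2t\phi_i\ge ct\phi_i\ge0$. Every bracket in (10) is then nonnegative, and $Q_{\rm var}\ge0$. Summing these bounds and (9) over $j$ proves (4).

Finally, $\kappa t_j^*c_j^2=\kappa hc_j/(1+c_j)\le\kappa h/2<1$, so the weights $t_j^*$ are allowed. With these weights, the right side of (4) is at least

$$
\frac{h}{1+\kappa h/2}\,N(\beta)=\frac{s^2}{\mu+\frac32\kappa s^2}\,N(\beta).
$$

This proves (5). ∎

### A.2. Proof of Theorem 3.2

The following lemma replaces a separate rotation for each vector by a single rotation.

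**Lemma A.3.** *Let $B\in\mathbb R^{r\times r}$ be invertible and let $S$ be symmetric. Suppose that $w^\top Sw\le\|w\|\,\|Bw\|$ for all $w$. Then there is an orthogonal matrix $O$ such that $w^\top Sw\le w^\top OBw$ for all $w$.*

*Proof.* Write $H(O)=S-(OB+B^\top O^\top)/2$, and fix an integer $m\ge1$. Let $O_m$ minimize $\operatorname{tr}\exp(mH(O))$ over the compact convex set $\{O:\|O\|\le1\}$. Put $\Lambda=\exp(mH(O_m))$, which is positive definite.

The derivative of the objective at $O_m$ toward any feasible $O$ is $-m\operatorname{tr}((O-O_m)B\Lambda)$, and it must be nonnegative. Hence $O_m$ maximizes $\operatorname{tr}(OB\Lambda)$ over $\|O\|\le1$.

Take a singular value decomposition $B\Lambda=\sum_{i=1}^r\nu_ia_ib_i^\top$. All $\nu_i$ are positive because $B\Lambda$ is invertible. We have

$$
\operatorname{tr}(OB\Lambda)=\sum_i\nu_i\,b_i^\top Oa_i\le\sum_i\nu_i,
$$

with equality exactly when $Oa_i=b_i$ for all $i$. Thus $O_m$ is orthogonal. Moreover, with $T=O_mB$, the matrix $T\Lambda=\sum_i\nu_ib_ib_i^\top$ is symmetric and positive definite.

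It follows that $\Lambda^{-1/2}T\Lambda^{1/2}=\Lambda^{-1/2}(T\Lambda)\Lambda^{-1/2}$ is symmetric and positive definite. Apply $\Lambda^{1/2}$ to an orthonormal eigenbasis of this matrix, and call the resulting vectors $w_1,\dots,w_r$. Then $\Lambda=\sum_iw_iw_i^\top$, and each $Tw_i$ is a positive multiple of $w_i$. Consequently

$$
w_i^\top Tw_i=\|w_i\|\,\|Tw_i\|=\|w_i\|\,\|Bw_i\|\ge w_i^\top Sw_i .
$$

Summing over $i$ gives $\operatorname{tr}(\Lambda H(O_m))\le0$.

In terms of the eigenvalues $\theta_1\ge\dots\ge\theta_r$ of $H(O_m)$, this says $\sum_i\theta_i\exp(m\theta_i)\le0$. Each summand is at least $-1/m$. So either $\theta_1\le0$ or $\theta_1\le\theta_1\exp(m\theta_1)\le r/m$. Any limit point $O$ of the sequence $O_m$ is therefore orthogonal, and $H(O)$ is negative semidefinite. ∎

*Proof of Theorem 3.2.* Clearly (c) implies (a).

*(a) implies (b).* Let $f$ be the estimator. Fix $\beta\in V$, and put $y=X\beta$ and $w=(f(y)-f(-y))/2$.

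First let the true model be $0$, and let the noise be $\pm y$ with equal probability. The ridge error is then $\|G\beta\|^2$. By convexity and (a),

$$
\|w\|^2\le\tfrac12\big(\|f(y)\|^2+\|f(-y)\|^2\big)\le\|G\beta\|^2 .
$$

Next apply (a) with zero noise to the models $\beta$ and $-\beta$, and average. This gives

$$
\|\beta-G\beta\|^2-\Gamma(\beta)\ge\tfrac12\big(\|f(y)-\beta\|^2+\|f(-y)+\beta\|^2\big)\ge\|w-\beta\|^2 .
$$

Since $\|w\|\le\|G\beta\|\le\|\beta\|$, the right side is at least $(\|\beta\|-\|G\beta\|)^2$. Rearranging gives $\Gamma(\beta)\le\Psi(\beta)$.

*(b) implies (c).* Let $V_0=V\cap\ker X$, and let $W$ be its orthogonal complement in $V$. The function $\Psi$ vanishes on $V_0$, so $\Gamma$ does too. As $\Gamma$ is positive semidefinite, $\Gamma(w+\beta_0)=\Gamma(w)$ for $w\in W$ and $\beta_0\in V_0$. If $W=\{0\}$, take $O=\mathrm{Id}$.

Otherwise, $G$ is injective on $W$, so some rotation $R$ of $\mathbb R^p$ maps $GW$ onto $W$. Let $B$ be the restriction of $RG$ to $W$, which is invertible. By (b),

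$$
\langle w,Gw\rangle+\tfrac12\Gamma(w)\le\|w\|\,\|Bw\|\qquad(w\in W).
$$

Lemma A.3 gives a rotation $O_1$ of $W$ for which the left side is at most $\langle w,O_1Bw\rangle$. Extend $O_1$ by the identity on $W^\perp$, and set $O=O_1R$.

Since $\|O\hat\beta\|=\|\hat\beta\|$ and $\mathbb E\hat\beta=G\beta$, under arbitrary noise we have

$$
e(\hat\beta)-e(O\hat\beta)=2\langle\beta,OG\beta\rangle-2\langle\beta,G\beta\rangle .
$$

Write $\beta=w+\beta_0$. Then $G\beta=Gw$. Both $Gw$, which lies in the row span of $X$, and $OGw\in W$ are orthogonal to $\beta_0$. The gain is thus

$$
2\langle w,O_1Bw\rangle-2\langle w,Gw\rangle\ge\Gamma(w)=\Gamma(\beta).\qquad∎
$$

**Remark.** The conditions $\|O\|\le1$ and $H(O)\preceq0$ in Lemma A.3 form a semidefinite feasibility problem. Any solution can serve as $O_1$ in the estimator $O\hat\beta$, since the lower bound on the gain only needs $\|O\hat\beta\|\le\|\hat\beta\|$.

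### A.3. Proof of Corollary 3.3

By Theorem 3.2, it suffices to prove $gN\le\Psi$ on $V$.

If $c_j=1$, then $z_j=d_j$ is orthogonal to $V$, and the index $j$ contributes nothing to $N$. For the other indices $j\le k$, define

$$
f_j=\frac{P_Xd_j}{\sqrt{1-c_j^2}},\qquad w_j=c_jf_j-\sqrt{1-c_j^2}\;\frac{z_j}{c_j}. \tag{11}
$$

The vectors $f_j$ and $z_j/c_j$ together form an orthonormal system. The plane spanned by $f_j$ and $z_j$ has the orthonormal basis $d_j,w_j$. Moreover, $w_j\in V$ and $P_Xw_j=c_jf_j$.

Any $\beta\in V$ can therefore be written as $\sum_jb_jw_j+\beta'$, where $\beta'$ is orthogonal to all these planes. Then $\langle z_j,\beta\rangle^2=c_j^2(1-c_j^2)b_j^2$, and so

$$
N(\beta)=2\sum_jc_j(1-c_j)b_j^2 . \tag{12}
$$

We also have

$$
\|P_X\beta\|^2=\sum_jc_j^2b_j^2+\|P_X\beta'\|^2,\qquad \|\beta\|^2\ge\sum_jb_j^2+\|P_X\beta'\|^2 .
$$

By Cauchy–Schwarz, $\|P_X\beta\|\,\|\beta\|\ge\sum_jc_jb_j^2+\|P_X\beta'\|^2$. Hence

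$$
2\|P_X\beta\|\big(\|\beta\|-\|P_X\beta\|\big)\ge N(\beta).
$$

Finally, $\langle\beta,G\beta\rangle\le\|P_X\beta\|\,\|G\beta\|$ and $\|G\beta\|\ge g\|P_X\beta\|$. These give

$$
\Psi(\beta)\ge2\|G\beta\|\big(\|\beta\|-\|P_X\beta\|\big)\ge gN(\beta).\qquad∎
$$

### A.4. Proof of Theorem 3.4

Extend the vectors $f_j$ in (11) to an orthonormal basis $\{f_i\}$ of the row span of $X$. Since $k=\dim D$, each added vector is orthogonal to $D$. For each added vector, put $w_i=f_i$ and $c_i=1$. Then $\{w_i\}$ is an orthonormal family in $V$, with $P_Xw_i=c_if_i$ and $c_i>0$.

Consider models $\beta=\sum_ib_iw_i$. The vectors $Xf_i/s$ are orthonormal, so the statistics

$$
\tau_i=\frac{\langle Xf_i,Y\rangle}{s^2}\sim\mathcal N\Big(c_ib_i,\frac{\sigma^2}{s^2}\Big)
$$

are independent. The remaining component of $Y$ is independent of them, and its law does not involve $\beta$. In these coordinates, $\hat\beta=g\sum_i\tau_if_i$.

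Define $\beta^\star=g\sum_i\tau_iw_i$. It has the same norm as $\hat\beta$, so by (12),

$$
e(\hat\beta)-e(\beta^\star)=2\langle\beta,\mathbb E\beta^\star-\mathbb E\hat\beta\rangle=2g\sum_i(c_i-c_i^2)b_i^2=gN(\beta).
$$

Now draw the $b_i$ independently from $\mathcal N(0,\pi_i)$, where

$$
\pi_i=\frac{g\sigma^2}{s^2c_i(1-gc_i)} .
$$

These variances are positive and finite because $0<g<1$. The posterior mean of $b_i$ is

$$
\frac{\pi_ic_i}{\pi_ic_i^2+\sigma^2/s^2}\,\tau_i=g\tau_i .
$$

Thus $\beta^\star$ is the posterior mean of $\beta$, and it minimizes the error averaged over this prior among all estimators.

If an estimator has gain at least $CN(\beta)$ throughout $V$, averaging over the prior gives $C\,\mathbb EN(\beta)\le g\,\mathbb EN(\beta)$. Since $N$ is not identically zero on $V$, some $c_i$ lies in $(0,1)$, and $\mathbb EN(\beta)>0$. Therefore $C\le g$. ∎
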